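\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\bi}{\mathbf i}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence of the Stochastic DGM Algorithm\\
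in the Presence of Spurious Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Galerkin Method (DGM) trains a neural network on the residual of a partial differential equation (PDE), drawing new spatial points at every step. Gradient descent for wide networks is known to solve a semilinear elliptic PDE when the solution is unique and every linearization is surjective. Without these hypotheses the residual can have spurious local minimizers, which trap gradient descent however wide the network is. We prove that resampling removes the need for both hypotheses. In two and three dimensions, stochastic gradient descent with any small constant learning rate and any batch size converges almost surely to a PDE solution in the infinite-width limit. No noise is added to the algorithm. The result holds for rectified power activations of high degree, a generic initialization density and a generic source term. It applies to the Allen--Cahn equation and to the planar stationary Navier--Stokes equations at every Reynolds number. The main step is a controllability theorem: updates at points near the zero set of the residual can be combined to cross any barrier of the objective function.
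\end{abstract}

\section{Introduction}

The Deep Galerkin Method (DGM, \cite{DGM}) and Physics-Informed Neural Networks (PINNs, \cite{PINN}) approximate the solution of a PDE by training a network on the squared residual. This objective is not convex. The basic question about both methods is whether training ends at a solution or at a \emph{spurious} local minimizer, one with nonzero residual.

Sirignano, Spiliopoulos and Cohen \cite{SSC} proved that gradient descent for wide networks reaches the solution of a semilinear elliptic PDE. They assume that the solution is unique and that the linearization at \emph{every} function is surjective. The second assumption rules out spurious critical points in function space. Equations with several steady states are not covered, and for gradient descent the assumptions cannot simply be dropped (Proposition \ref{P:trap}). We show that they can be dropped for the stochastic algorithm, whose analysis was left open in \cite{SSC}.

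Our setting is the Dirichlet problem
\begin{equation}\label{PDE}
\cL u+f(x,z_u)=g\quad\text{in }\Omega\subset\R^n,\qquad u\in H^m_0(\Omega),
\end{equation}
where $\cL$ is elliptic of order $2m$ and $z_u=(\partial^{\bi}u)_{|\bi|\le 2m-1}\in\R^d$ lists the derivatives of lower order. The case $m=1$ is that of \cite{SSC}, and $m=2$ includes planar Navier--Stokes flow. The network is
\begin{equation}\label{NN}
Q^N(x;\theta)=\eta(x)^mN^{-\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+b^i),\qquad \tfrac12<\beta<1,
\end{equation}
where $\eta$ vanishes on $\partial\Omega$. With $\mu$ the uniform probability measure on $\Omega$, the residual and the objective function are
\[
R(x,Q)=\cL Q(x)+f(x,z_Q(x))-g(x),\qquad J(Q)=\frac12\int_\Omega R(x,Q)^2\mu(dx).
\]
At step $k$, DGM draws independent points $x_{k,1},\dots,x_{k,B}$ from $\mu$ and updates all the parameters by stochastic gradient descent (SGD):
\begin{equation}\label{SGD}
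\theta_{k+1}=\theta_k-\frac{\alpha N^{2\beta-1}}{2B}\sum_{j=1}^B\nabla_\theta\big[R(x_{k,j},Q^N(\cdot;\theta_k))^2\big].
\end{equation}
The scaling in $N$ is that of \cite{SSC}. The learning rate $\alpha$ is constant.

Earlier convergence theorems for these methods concern objectives without spurious minimizers in function space. Besides \cite{SSC}, linear PDEs are treated in \cite{JSC} for gradient descent and in \cite{RSS} for Newton-type methods. SGD and Adam are analyzed in \cite{JW,Gao} for the Poisson equation on a fixed finite set of points.

In finite-dimensional optimization, Wojtowytsch \cite{Woj} proved almost sure global convergence of constant-step SGD when the noise vanishes only at global minimizers. His argument has three parts: the iterates return to a bounded region, they can get from there to a minimizer, and they are then captured. We use the same outline. His noise is assumed to be unbounded, so that a single jump reaches a neighborhood of a minimizer. Hitting times under nondegenerate noise are estimated in \cite{AIMM}. For minibatch noise from a finite sum, the Markov chain can have several absorbing sets and need not find a global minimizer \cite{SZ}.

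The noise in (\ref{SGD}) raises three difficulties. First, at a given state it is bounded and of order $\alpha$, so no single step crosses a barrier. Second, it is one-sided: the gradient at a sampled point pushes the residual there toward zero. Third, the limit dynamics are infinite-dimensional and have no spectral gap. Since $J$ is not monotone, the compactness argument of \cite{SSC} is not available.

The starting point of our proof is that the noise is two-sided where the residual changes sign. Samples on the two sides of the zero set move the network in opposite directions. They generate reversible flows, which carry the zero set along. For a linear equation this resembles the dragging of a quantum state by a slowly varying sequence of projections \cite{AV}. We study closed sets that are invariant under these flows through their normal vectors, a method which goes back to Bony \cite{Bony} and was used for controllability in Hilbert spaces by Ledyaev \cite{Led}. A normal vector must satisfy one equation for every two zeros of the residual. For a generic kernel these equations force the orbit to lie on a sphere or in a hyperplane. On a sphere, the zeros can be spread over the whole domain at bounded cost, which produces a solution. Hyperplanes are excluded by the invertibility of $\cL$.

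Section \ref{S:main} gives the assumptions and summarizes the results. Section \ref{S:alg} introduces the limit dynamics and the genericity condition. Section \ref{S:inv} proves the controllability theorem. Sections \ref{S:time} and \ref{S:width} treat the limits $k\to\infty$ and $N\to\infty$. Section \ref{S:ex} contains the comparison with gradient descent and the applications.

\section{Assumptions and Main Results}\label{S:main}

\subsection{Main Assumptions}

For $t\ge0$, let $X_t=H^{2m+t}(\Omega)\cap H_0^m(\Omega)$, with norm $\norm{\cdot}_t=\norm{\cdot}_{H^{2m+t}}$.

\begin{assumption}\label{A:pde}
$\Omega\subset\R^n$, $n\ge2$, is bounded, open and connected, with smooth boundary. The operator $\cL$ is uniformly strongly elliptic of order $2m$, has smooth real coefficients, and maps $X_0$ bijectively onto $L^2$. The functions $f$ and $g$ are smooth up to the boundary, and $f(x,z)=0$ for $|z|\ge M$, for some $M<\infty$.
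\end{assumption}

There is no condition on the size or sign of $f$. The support condition can be arranged for any bounded smooth $f$ by a cutoff in $z$. A cutoff at a large enough level does not change the solutions, because $L^p$ elliptic estimates bound $\norm{z_u}_\infty$ by $C(\norm f_\infty+\norm g_\infty)$. Some unbounded nonlinearities are treated in Section \ref{S:ex}.

Let $\cS$ be the set of solutions of (\ref{PDE}). By Schauder's theorem and elliptic regularity, $\cS$ is nonempty and compact in every $X_t$. The linearization at $Q$ is
\[
D_Qh=\cL h+f_z(x,z_Q)\cdot z_h.
\]
We call $g$ \emph{regular} if $D_u:X_0\to L^2$ is invertible for all $u\in\cS$. In that case $\cS$ is finite. By the Sard--Smale theorem \cite{Smale}, regular source terms are open and dense in $C^\infty(\bar\Omega)$ for every $f$. Regularity says nothing about $D_Q$ when $Q$ is not a solution.

Let $\cP$ be the set of bounded continuous functions on $\R^{n+1}$ with positive infimum. It is open in the Banach space $C_b(\R^{n+1})$.

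\begin{assumption}\label{A:nn}
The function $\eta$ is smooth, positive in $\Omega$, and vanishes on $\partial\Omega$ with nonzero normal derivative. The activation is $\sigma(t)=\max(t,0)^\kappa$ for an integer $\kappa\ge\kappa_0(n,m)$, with $\kappa_0$ specified by (\ref{kappa}). The initial parameters $(c^i,w^i,b^i)$ are i.i.d. The variable $c^i$ is bounded, has mean zero and positive variance, and is independent of $\vartheta^i=(w^i,b^i)$. The density of $\vartheta^i$ is proportional to $\varphi(\vartheta)e^{-|\vartheta|^2/2}$ with $\varphi\in\cP$.
\end{assumption}

\begin{assumption}\label{A:gen}
The function $\varphi$ belongs to the residual set $\cP_0\subset\cP$ constructed in Lemma \ref{L:generic}.
\end{assumption}

The set $\cP_0$ is dense, so it contains arbitrarily small perturbations of the Gaussian initialization. It does not depend on $f$, $g$, $\alpha$ or $B$.

\subsection{Summary of Main Results}

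As $N\to\infty$, the network trained by (\ref{SGD}) converges to a Markov chain $Q_k$ with $Q_0=0$ (Theorem \ref{T:width}). The main result, Theorem \ref{T:main}, describes this chain for every sufficiently small $\alpha>0$ and every $B\ge1$. If $n\in\{2,3\}$ and $g$ is regular, then
\[
\PP\Big[\lim_{k\to\infty}\norm{Q_k-u}_{C^{2m}(\bar\Omega)}=0\text{ for some }u\in\cS\Big]=1.
\]
If $g$ is not regular, a subsequence still converges to a solution almost surely. For $n\ge4$ and regular $g$, convergence has positive probability, and almost surely the only alternative is divergence in a fixed Sobolev norm.

Proposition \ref{P:trap} gives an equation, and an open set of source terms, for which these conclusions hold while gradient descent from the same initial network stalls at a positive residual. Corollary \ref{C:NS} covers the Allen--Cahn and Navier--Stokes equations.

Like the results of \cite{SSC}, these results are asymptotic. We do not bound the time spent near a spurious minimizer, and we expect it to be exponentially long in $1/\alpha$. The degree $\kappa_0$ given by the proof is very large. We do not know whether $\varphi\equiv1$ belongs to $\cP_0$, or whether divergence can occur for $n\ge4$.

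\section{Stochastic Gradient Descent Algorithm for DGM}\label{S:alg}

Put $\psi_\theta(x)=\nabla_{(c,w,b)}[\eta(x)^mc\,\sigma(w\cdot x+b)]$ and $a_x=w\cdot x+b$. The neural tangent kernel \cite{NTK} is
\begin{align*}
K(x,y)&=\E[\psi_\theta(x)\cdot\psi_\theta(y)]\\
&=\eta(x)^m\eta(y)^m\Big(\E[\sigma(a_x)\sigma(a_y)]+\E[c^2](1+x\cdot y)\E[\sigma'(a_x)\sigma'(a_y)]\Big).
\end{align*}
Let $\cH$ be its reproducing kernel Hilbert space, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$. Set $s=\kappa+\frac{n-1}2-2m$. We choose $\kappa_0$ so that
\begin{equation}\label{kappa}
s>\max\{4n+10,\ (n+5)m/\delta\}.
\end{equation}
Here $\delta=1/2$ if $n\ge4$. If $n\le3$, then $\delta\in(0,1/2)$ is the absolute constant fixed in the proof of Lemma \ref{L:moment}.

\begin{lemma}\label{L:rkhs}
There are continuous inclusions $X_{s+m}\subset\cH\subset X_s$.
\end{lemma}
\begin{proof}
By \cite[Theorem 2.5]{LMX}, the space on $\Omega$ with kernel $\int_{\mathbb S^n}(a_x)_+^j(a_y)_+^j\,d\vartheta$ is $H^{j+(n+1)/2}(\Omega)$, with an equivalent norm. By homogeneity and the bounds on $\varphi$, the two expectations in $K$ are comparable, as positive definite kernels, to these kernels with $j=\kappa$ and $j=\kappa-1$. The space of a sum of kernels is the sum of their spaces, so $\cH=\eta^mH^{2m+s}(\Omega)$. Finally, Hardy's inequality shows that division by $\eta^m$ maps $X_{s+m}$ into $H^{2m+s}$.
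\end{proof}

In particular $C_c^\infty(\Omega)\subset\cH\subset C^{2m+5}(\bar\Omega)$. The functionals $h\mapsto\partial^{\bi}h(x)$, for $x\in\Omega$ and $|\bi|\le2m+5$, are therefore continuous and linearly independent on $\cH$. Let $W_x\subset\cH$ be the span of their representers with $|\bi|\le2m-1$, and let $\Lambda_x$ represent $h\mapsto\cL h(x)$. Define $G_x(Q)\in\Lambda_x+W_x$ by
\[
\ip{G_x(Q)}h=D_Qh(x),\qquad h\in\cH.
\]
This is the $\cH$-gradient of $R(x,\cdot)$. Its norm is bounded above uniformly in $(x,Q)$. It is bounded below uniformly in $Q$ and locally uniformly in $x\in\Omega$. The limit training dynamics are
\begin{equation}\label{chain}
Q_{k+1}=\frac1B\sum_{j=1}^B\Phi_{x_{k,j}}(Q_k),\qquad \Phi_x(Q)=Q-\alpha R(x,Q)G_x(Q).
\end{equation}

We now define $\cP_0$. A \emph{pair at $x$} is a couple $(G,P)$ with $G\in\Lambda_x+W_x$ and $P\in\R\Lambda_x+W_x$. Two pairs $(G,P)$ and $(G',P')$, possibly at different points, are \emph{aligned} if $P=\rho G$ and $P'=\rho G'$ with the same $\rho\in\R$.

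\begin{lemma}\label{L:generic}
Let $\ell=4d+2m+4$. There is a residual set $\cP_0\subset\cP$ such that, for $\varphi\in\cP_0$, a dense set of configurations $(x_1,\dots,x_\ell,y_1,\dots,y_\ell)\in\Omega^{2\ell}$ has the following property. Suppose that pairs $(G_i,P_i)$ at $x_i$, pairs $(G'_j,P'_j)$ at $y_j$, and numbers $t_i,t'_j$ satisfy
\begin{equation}\label{sym}
\ip{P_i}{G'_j}-\ip{G_i}{P'_j}=t_i-t'_j\qquad\text{for all }i,j.
\end{equation}
Then some $(G_i,P_i)$ is aligned with some $(G'_j,P'_j)$.
\end{lemma}
\begin{proof}
Fix a configuration of distinct points, no three collinear. Describe each pair by the coefficients of its two functionals. Together with the $t_i,t'_j$, these coefficients form a vector $\xi\in\R^{4\ell(d+1)}$. Let $\Xi$ be the open set of $\xi$ for which no $(G_i,P_i)$ is aligned with any $(G'_j,P'_j)$. We ignore the normalization of the density, which only rescales the $t_i,t'_j$.

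Write $P_i=r_iG_i-F_i$ with $F_i\in W_{x_i}$. Applied to $\eta^m\sigma(w\cdot x+b)$, the functionals $G_i$ and $F_i$ give
\[
(a_{x_i})_+^{\kappa-2m}q_i(\vartheta)\qquad\text{and}\qquad(a_{x_i})_+^{\kappa-2m}a_{x_i}p_i(\vartheta),
\]
where $q_i$ and $p_i$ are homogeneous polynomials of degrees $2m$ and $2m-1$. Since $(w,a_{x_i})$ are coordinates on $\R^{n+1}$, $p_i=0$ only if $F_i=0$. On $\{a_{x_i}=0\}$, $q_i$ is a nonzero multiple of the principal symbol of $\cL$ at $(x_i,w)$, so it vanishes there only at $\vartheta=0$. We use primes for the same objects at $y_j$.

The left side of (\ref{sym}) equals $\int(A_{ij}+\tilde A_{ij})\varphi\, e^{-|\vartheta|^2/2}d\vartheta$. Here $\tilde A_{ij}$ comes from the $\sigma'$ term of $K$ and is homogeneous of degree $2\kappa-2$, while
\begin{gather*}
A_{ij}=(a_{x_i})_+^{\kappa-2m}(a_{y_j})_+^{\kappa-2m}\pi_{ij},\\
\pi_{ij}=(r_i-r'_j)q_iq'_j-a_{x_i}p_iq'_j+a_{y_j}p'_jq_i,
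\end{gather*}
so $A_{ij}$ is homogeneous of degree $2\kappa$.

Let $\xi\in\Xi$ and suppose $\pi_{ij}\equiv0$. Since $n\ge2$, there is $\vartheta\ne0$ with $a_{x_i}=a_{y_j}=0$. Evaluating there gives $r_i=r'_j$, so $a_{x_i}p_iq'_j=a_{y_j}p'_jq_i$. If $p_i=0$, the two pairs are aligned. Hence $p_i\neq0$, and $p_i$ vanishes on $\{a_{y_j}=0\}$. For fixed $i$ this can happen for at most $2m-1$ indices $j$. Thus $\pi_{ij}\not\equiv0$ on a set $I$ of couples with
\[
|I|\ge\ell(\ell-2m+1)>4\ell(d+1).
\]

The functions $A_{ij}$, $(i,j)\in I$, are linearly independent. Indeed, choose a point at which $a_{x_i}$ and $a_{y_j}$ vanish and the other $2\ell-2$ linear forms do not. Near it, every $A_{i'j'}$ is a polynomial on each of four quadrants. The alternating sum of these four polynomials is nonzero exactly when $(i',j')=(i,j)$. By homogeneity, the functions $A_{ij}+\tilde A_{ij}$ are also independent.

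Consequently there is a subspace $V\subset C_b$ of dimension $|I|$ on which the left sides of (\ref{sym}), $(i,j)\in I$, define an invertible linear map of $\varphi$. This remains true for all parameters in a closed ball $\mathcal K\subset\Xi$ around $\xi$. The set of $\varphi$ for which (\ref{sym}) has a solution in $\mathcal K$ is closed. Its intersection with any translate of $V$ lies in a smooth image of $\mathcal K$, which is a null set because $\dim\mathcal K<\dim V$. So this set of $\varphi$ is nowhere dense. To finish, cover $\Xi$ by countably many such balls and take a countable dense set of configurations.
\end{proof}

\section{Invariant Sets of the Limit Training Dynamics}\label{S:inv}

In this section the sample points are chosen freely. The aim is to steer an arbitrary $Q_*\in X_{n+4}$ toward $\cS$.

We work in the affine space $\cE=Q_*+\cH$, with the metric of $\cH$. The maps $R$ and $G$ are $C^4$ on $\Omega\times\cE$. Let $\cR\subset\cE$ be the closure of the set of states obtained from $Q_*$ by finitely many maps $\Phi_x$, $x\in\Omega$. Define the set of \emph{regular zeros} and the open set of states which have one:
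\[
Z(Q)=\{x\in\Omega:R(x,Q)=0,\ \nabla_xR(x,Q)\ne0\},\qquad \cU=\{Q\in\cE:Z(Q)\neq\emptyset\}.
\]
The set $Z(Q)$ is a hypersurface, so it has no isolated points.

A \emph{nodal field} is a vector field $Q\mapsto G_{x(Q)}(Q)$ on an open subset of $\cU$, where $x(\cdot)$ is $C^2$ and $x(Q)\in Z(Q)$. By the implicit function theorem, every regular zero of every state gives rise to a nodal field. The \emph{orbit} $\cO(Q)$ consists of the states joined to $Q$ by finitely many integral curves of nodal fields, run in either direction. A relatively closed subset of $\cU$ is \emph{invariant} if it is a union of orbits. The relative closure of an orbit is invariant.

We call $\zeta\in\cH$ a \emph{normal} to a set $\cI$ at $Q\in\cI$ if $\ip\zeta{Q'-Q}\le C|Q'-Q|^2$ for all $Q'\in\cI$ near $Q$. The next lemma is a version of Bony's invariance theorem.

\begin{lemma}\label{L:bony}
Let $\cI\subset\cU$ be relatively closed. Let $V(t,\bx,Q)\in\cH$ be $C^1$, where $\bx$ is a finite, possibly empty, list of points. Assume that $V(t,\bx,Q)$ is orthogonal to all normals at $Q$ whenever $Q\in\cI$ and $\bx\subset Z(Q)$. Let $Q(t)\in\cU$ solve $\dot Q=V(t,\bx(t),Q)$, where $\bx(t)\subset Z(Q(t))$ is $C^1$. If $Q(t)\in\cI$ at one time, then $Q(t)\in\cI$ at all times.
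\end{lemma}
\begin{proof}
The set of times with $Q(t)\in\cI$ is closed. Near such a time, choose $C^1$ maps $\bx(t,Q)\subset Z(Q)$ with $\bx(t,Q(t))=\bx(t)$. Then $Q(t)$ is an integral curve of a locally Lipschitz field $\tilde V(t,Q)$ orthogonal to all normals. If a nearby state $Y$ has a nearest point $Q\in\cI$, then $Y-Q$ is a normal at $Q$. Hence
\[
\operatorname{dist}(Y+\varepsilon\tilde V(t,Y),\cI)^2\le(1+C|\varepsilon|)\operatorname{dist}(Y,\cI)^2+C\varepsilon^2.
\]
In a Hilbert space, the points having a nearest point in a given closed set are dense \cite[Chapter 1]{CLSW}. So the inequality holds for all nearby $Y$, and Gronwall's inequality shows that the set of times is also open.
\end{proof}

\begin{lemma}\label{L:start}
The set $\cR\cap\cU$ is invariant. If $\alpha$ is small enough, independently of $Q_*$, then $\cR$ meets $\cS$ or $\cU$.
\end{lemma}
\begin{proof}
Let $Q\in\cR$, $x\in Z(Q)$ and $\nu=\nabla_xR/|\nabla_xR|^2$. For small $\varepsilon$ of either sign,
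\[
\Phi_{x+\varepsilon\nu}(Q)=Q-\alpha\varepsilon G_x(Q)+O(\varepsilon^2)\in\cR\cap\cU.
\]
So $G_x(Q)$ is orthogonal to every normal, and Lemma \ref{L:bony} gives invariance.

Next, fix $x_0\in\Omega$ and iterate $\Phi_{x_0}$. The successive residuals at $x_0$ depend only on the derivatives of $Q_*$ at $x_0$ up to order $2m$. In studying them we may therefore suppose that $Q_*\in\cH$. The difference $D_QQ-R$ is uniformly bounded. If $\alpha|G|^2\le1$, it follows that
\[
|\Phi_{x_0}(Q)|^2\le|Q|^2-\tfrac\alpha2R(x_0,Q)^2+C\alpha.
\]
Hence $|R(x_0,\cdot)|\le C_1$ at some iterate, with $C_1$ independent of $\alpha$ and $Q_*$. By Taylor's formula,
\begin{equation}\label{contract}
|R(x,\Phi_x(Q))|\le\big(1-\alpha|G_x(Q)|^2+C\alpha^2|R(x,Q)|\big)|R(x,Q)|.
\end{equation}
For small $\alpha$ the residual at $x_0$ decays geometrically from then on. The iterates converge to some $Q^0\in\cR$ with $R(x_0,Q^0)=0$.

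Suppose that $Q^0\notin\cS$ and $\cR\cap\cU=\emptyset$. Since $\Omega$ is connected, $R(\cdot,Q^0)$ has a zero $x\in\Omega$ near which it does not vanish identically. For $y$ near $x$, (\ref{contract}) shows that iterating $\Phi_y$ from $Q^0$ leads to a limit $Q^y\in\cR$ with $R(y,Q^y)=0$ and $|Q^y-Q^0|\le C|R(y,Q^0)|$. By supposition $\nabla_xR(y,Q^y)=0$. Therefore $|\nabla_xR(y,Q^0)|\le C|R(y,Q^0)|$ near $x$. Gronwall's inequality gives $R(\cdot,Q^0)=0$ near $x$, a contradiction.
\end{proof}

The following rigidity property is the core of the proof.

\begin{lemma}\label{L:rigid}
Let $\zeta$ be a normal to an invariant set $\cI$ at $Q$. There is a number $\rho$, which we call the curvature of $\zeta$, such that:
\begin{enumerate}
\item[(a)] $D_Q\zeta-\rho R(\cdot,Q)$ and its first and second derivatives vanish on $Z(Q)$;
\item[(b)] $\ip\zeta{Q'-Q}+\frac\rho2|Q'-Q|^2=0$ for all $Q'\in\cO(Q)$.
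\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Step 1: an identity for every two zeros.} Nodal flows preserve $\cI$ in both directions of time, so $D_Q\zeta(x)=\ip\zeta{G_x}=0$ on $Z(Q)$. Near $Z(Q)$ we can thus write $D_Q\zeta=rR$ with $r\in C^3$. Define $F_x\in W_x$ and $P_x$ by
\[
\ip{F_x}h=f_{zz}(x,z_Q(x))[z_\zeta(x),z_h(x)],\qquad P_x=r(x)G_x-F_x.
\]
The values of $r$ and $\nabla r$ at a regular zero are determined by the derivatives of $D_Q\zeta$ and $R$ of order at most two. They depend continuously on $(x,Q,\zeta)$.

Let $V(Q)=G_{x(Q)}(Q)$ be a nodal field. Differentiating $R(x(Q),Q)=0$ gives $\nabla_xR\cdot x'(Q)h=-\ip{G_x}h$. Hence
\[
\ip\zeta{V'(Q)h}=\nabla_x(D_Q\zeta)\cdot x'(Q)h+\ip{F_x}h=-\ip{P_x}h.
\]
The flow of $V$ consists of local $C^2$ diffeomorphisms which preserve $\cI$. It carries normals to normals by the equation $\dot\zeta=-V'(Q)^*\zeta$. That is,
\begin{equation}\label{lift}
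\dot Q=G_x,\qquad\dot\zeta=P_x.
\end{equation}
Along this flow, $\partial_tR(y)=\ip{G_y}{G_x}$ and $\partial_t(D_Q\zeta)(y)=\ip{G_y}{P_x}+\ip{F_y}{G_x}$. The quotient $r(t,y)$ is $C^1$ near regular zeros, and
\begin{equation}\label{key}
R(y)\,\partial_tr(y)=\ip{P_x}{G_y}-\ip{G_x}{P_y}.
\end{equation}
In particular, the right side vanishes for all $x,y\in Z(Q)$.

\smallskip
\underline{Step 2: use of genericity.} Consider all triples $(x,Q,\zeta)$ with $Q\in\cI$, $x\in Z(Q)$ and $\zeta$ a normal at $Q$. Suppose that $\tilde P_x\in\R\Lambda_x+W_x$ depends continuously on the triple. Suppose also that for each $(Q,\zeta)$ there are numbers $t_x$ with
\[
\ip{\tilde P_x}{G_y}-\ip{G_x}{\tilde P_y}=t_x-t_y,\qquad x,y\in Z(Q).
\]
We claim that $\tilde P_x=\lambda G_x$ on $Z(Q)$, with $\lambda$ depending only on $(Q,\zeta)$.

Otherwise the pairs at some $x,y\in Z(Q)$, possibly with $x=y$, are not aligned. This is an open condition. Choose $2\ell$ distinct points of $Z(Q)$, half near $x$ and half near $y$. Follow (\ref{lift}) successively for nodal fields at these points, for times $\tau\in\R^{2\ell}$. At $\tau=0$, the derivative in $\tau$ of the $2\ell$ residual values is the Gram matrix of the corresponding vectors $G$, which is invertible. By the implicit function theorem, every nearby configuration consists of regular zeros of the state reached with some small $\tau$. Choosing a configuration from Lemma \ref{L:generic} gives a contradiction. This proves the claim.

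Applying the claim to $P_x$ with $t_x=0$, we find a number $\rho=\rho(Q,\zeta)$ such that
\begin{equation}\label{umbilic}
F_x=0\quad\text{and}\quad r(x)=\rho\qquad\text{for all }x\in Z(Q).
\end{equation}

\smallskip
\underline{Step 3: $\rho$ is conserved.} Follow (\ref{lift}), and let $y\in Z(Q)$ and $\nu=\nabla_xR(y)/|\nabla_xR(y)|^2$. Differentiating (\ref{key}) at $y$ in the direction $\nu$ and using (\ref{umbilic}) gives
\[
\partial_tr(y)=-\ip{\partial_\nu r(y)G_y-\partial_\nu F_y}{G_x}.
\]
The zero on the line $y+\R\nu$ has initial velocity $-\ip{G_y}{G_x}\nu$, and $\rho$ is the value of $r$ at that zero. Therefore
\[
\dot\rho=-\ip{\tilde P_y}{G_x},\qquad\tilde P_y=2\partial_\nu r(y)G_y-\partial_\nu F_y.
\]
The coefficients of $F$ vanish at $y$, so $\partial_\nu F_y\in W_y$. The number $t_x=\dot\rho$ does not depend on $y$. Step 2 now gives $\tilde P_y=\lambda G_y$. Since $\lambda\ip{G_y}{G_x}$ is independent of $y$ for each $x$, we have $\lambda|G_x-G_y|^2=0$ for all $x,y\in Z(Q)$. Hence $\lambda=0$, so $\partial_\nu r=0$ and $\dot\rho=0$.

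Together with (\ref{umbilic}), this shows that $r-\rho$ and $\nabla r$ vanish on $Z(Q)$, which proves (a). Also, (\ref{lift}) becomes $\dot\zeta=\rho\dot Q$ with $\rho$ constant. So $\zeta+\rho(Q'-Q)$ is a normal at every $Q'\in\cO(Q)$, and it is orthogonal to the nodal fields there. It is the gradient of the function in (b), which is therefore constant on the orbit.
\end{proof}

\begin{lemma}\label{L:sphere}
If an invariant set $\cI$ has a normal with nonzero curvature, then the closure of $\cI$ in $X_{n+4}$ meets $\cS$.
\end{lemma}
\begin{proof}
By Lemma \ref{L:rigid}(b), the orbit of the base point $Q$ lies on a sphere. Replacing $\cI$ by the relative closure of that orbit, we may assume that $\cI$ is bounded in $\cE$. We show that for any finite list of distinct points $y_i\in\Omega$, some state in $\cI$ has zero residual at all of them.

Choose distinct points $x_i(0)\in Z(Q)$. Since $n\ge2$, there are smooth paths $x_i(t)$ in $\Omega$ which are distinct at each time and satisfy $x_i(1)=y_i$. For $j=1,2$, let $\ba_j$ list the derivatives of $R(\cdot,Q)$ of order at most $j$ at the points $x_i$. Let $T_jh$ list the same derivatives of $D_Qh$. Along any curve of states,
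\[
\dot\ba_1=T_1\dot Q+\Theta(t)\ba_2,
\]
where the matrix $\Theta(t)$ is determined by the velocities $\dot x_i$. The functionals in $T_1$ have linearly independent principal parts. So $\Gamma=T_1T_1^*$ is invertible, uniformly for bounded $Q$. When $\ba_1\ne0$, define
\begin{gather*}
v=\Gamma^{-1}\ba_1,\qquad V_0=T_2^*\Theta^\top v,\qquad\lambda=\frac{v\cdot T_1V_0}{v\cdot\ba_1},\\
V=V_0-T_1^*\Gamma^{-1}(\Theta\ba_2+T_1V_0-\lambda\ba_1).
\end{gather*}
The numerator and denominator of $\lambda$ are both quadratic in $\ba_1$. Hence $\lambda$ and $V$ are bounded for bounded $Q$.

The solution of $\dot Q=V$ satisfies $\dot\ba_1=\lambda\ba_1$, so every $x_i(t)$ remains a regular zero. If all $x_i$ are regular zeros and $\zeta$ is a normal with curvature $\rho$, then $T_j\zeta=\rho\ba_j$ by Lemma \ref{L:rigid}(a). Thus
\[
\ip\zeta V=\rho\big(v\cdot\Theta\ba_2-v\cdot(\Theta\ba_2+T_1V_0-\lambda\ba_1)\big)=0.
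\]
By Lemma \ref{L:bony} the solution stays in $\cI$. So $V$ and $\lambda$ stay bounded, $\ba_1$ stays away from zero, and the solution exists up to $t=1$. Its endpoint has zero residual at each $y_i$.

Apply this to increasing finite sets whose union is dense in $\Omega$. The resulting states are bounded in $\cE$, hence precompact in $X_{n+4}$. Any limit point has zero residual everywhere.
\end{proof}

\begin{lemma}\label{L:flat}
Let $\cI$ be a nonempty invariant set. If every normal to every invariant subset of $\cI$ has zero curvature, then $\cI=\cU$.
\end{lemma}
\begin{proof}
\underline{Step 1.} Let $\cI'\subset\cI$ be nonempty and invariant. We show that each $y\in\Omega$ is a regular zero of some state in $\cI'$.

Take $Q(0)\in\cI'$ and a smooth path $x(t)$, $0\le t\le1$, from a point of $Z(Q(0))$ to $y$. Define $T_1$ and $\Gamma$ as above for the single point $x(t)$. For a control $v(t)\in\R^n$, consider
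\[
\dot Q=-\frac{\nabla_xR\cdot\dot x}{|G_x|^2}\,G_x+T_1^*\Gamma^{-1}(0,v(t)).
\]
This equation preserves $R(x(t),Q(t))=0$. Its right side lies in the range of $T_1^*$. By Lemma \ref{L:rigid}(a) it is orthogonal to the normals of $\cI'$ whenever $x$ is a regular zero. By Lemma \ref{L:bony}, it suffices to find $v$ for which $\Psi(t,v)=\nabla_xR(x(t),Q(t))$ never vanishes.

For $v=0$ the right side grows at most linearly in $Q$. So solutions exist on $[0,1]$ for small $v$, and $\Psi\ne0$ on some initial interval $[0,t_0]$. Take $v$ constant on each of $j$ equal subintervals, so that $v\in\R^{nj}$. Fix $t\ge t_0$, and vary $v$ by a vector $e$ on the subinterval containing $t$ and on the preceding one. At $v=0$, the corresponding derivative of $\Psi$ is $\tau e+O(\tau^2|e|)$ with $\tau\in[1/j,2/j]$. For large $j$, $\partial_v\Psi$ is therefore surjective for all $t\ge t_0$ and small $v$. Over each subinterval, the zero set of $\Psi$ then lies in a $C^1$ manifold of dimension $nj+1-n<nj$. Its projection to $\R^{nj}$ is a null set. Almost every small $v$ works.

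\smallskip
\underline{Step 2.} For an orbit $\cO\subset\cI$, let $\cO^\perp$ be the orthogonal complement of $\cO-\cO$ in $\cH$. Each $\zeta\in\cO^\perp$ is a normal to the relative closure of $\cO$ at all of its points. Step 1 and the identity $D_Q\zeta=0$ on $Z(Q)$ give
\[
|\cL\zeta(y)|\le\norm{f_z}_\infty|z_\zeta(y)|\qquad\text{for all }y\in\Omega.
\]
Hence $\norm\zeta_{H^{2m}}\le C\norm\zeta_{H^{2m-1}}$ on $\cO^\perp$. By Rellich's theorem, $\dim\cO^\perp$ is bounded independently of $\cO$.

Choose $\cO$ so that this dimension is maximal. Let $\cI'$ be its relative closure and $\Sigma$ its closed affine hull. By maximality, every orbit $\cO'\subset\cI'$ has $\cO'^\perp=\cO^\perp$. Lemma \ref{L:rigid}(b), with $\rho=0$, now shows that all normals to $\cI'$ belong to $\cO^\perp$. Applying Lemma \ref{L:bony} to constant fields parallel to $\Sigma$, we see that $\cI'$ is open, as well as closed, in $\Sigma\cap\cU$.

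\smallskip
\underline{Step 3.} Let $\Omega'$ be the set of $x\in\Omega$ at which the derivatives of $Q\in\Sigma$ of order at most $2m+1$ can be prescribed arbitrarily. If $x\notin\Omega'$, a nonzero functional supported at $x$ has its representer in $\cO^\perp$. Such representers at distinct points are independent. So $\Omega\setminus\Omega'$ is finite, and $\Omega'$ is connected.

By ellipticity, $z_Q(x)$, $R(x,Q)$ and $\nabla_xR(x,Q)$ can be completed to global coordinates on the space of these derivatives at $x$. It follows that
\[
\{(x,Q)\in\Omega'\times\Sigma:x\in Z(Q)\}
\]
is a fiber bundle over $\Omega'$ whose fiber is the product of $\R^n\setminus\{0\}$ and a Hilbert space. It is therefore connected. It projects onto $\Sigma\cap\cU$, because each nonempty $Z(Q)$ is infinite. We conclude that $\cI'=\Sigma\cap\cU$.

For $x\in\Omega'$ we can now choose $Q\in\cI'$ with $x\in Z(Q)$ and $|z_Q(x)|>M$. Then $\cL\zeta(x)=D_Q\zeta(x)=0$ for every $\zeta\in\cO^\perp$. As $\cL$ is injective, $\cO^\perp=\{0\}$. Thus $\Sigma=\cE$ and $\cI'=\cU$.
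\end{proof}

\begin{theorem}\label{T:control}
There is $\alpha_1>0$ such that, for $0<\alpha\le\alpha_1$, every $Q_*\in X_{n+4}$ and every $\varepsilon>0$, there are points $x_1,\dots,x_j\in\Omega$ and a solution $u\in\cS$ with
\[
\norm{\Phi_{x_j}\circ\dots\circ\Phi_{x_1}(Q_*)-u}_{n+4}<\varepsilon.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{L:start}, we may assume that $\cR\cap\cU$ is nonempty and invariant. By Lemmas \ref{L:sphere} and \ref{L:flat}, it remains to treat the case $\cU\subset\cR$. Take $u\in\cS$ and $h\in C_c^\infty(\Omega)$ such that $D_uh$ has a zero with nonzero gradient. For small $t\neq0$, the residual of $u+th$ has a regular zero. This property is open in $X_{n+4}$, and $\cE$ is dense in $X_{n+4}$. Hence $u$ lies in the $X_{n+4}$-closure of $\cU$.
\end{proof}

\section{Global Convergence of the Limit Neural Network as $k\to\infty$}\label{S:time}

We prove that solutions capture the chain, and that the chain returns to compact sets. Both proofs compare (\ref{chain}) with a linear iteration. In this section $\alpha\le1$, and constants do not depend on $\alpha$ or $B$ unless indicated.

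Let $(u_0,D)$ be either $(0,\cL)$, or $(u,D_u)$ with $u\in\cS$ and $D_u$ invertible. Define $A:X_0\to\cH$ by
\[
\ip{Ah}{h'}=\int_\Omega Dh\,Dh'\,d\mu,\qquad h'\in\cH.
\]
On $\cH$ this operator is compact, positive and injective. Assume $\alpha\norm A\le1$, and set
\[
T=I-\alpha A,\qquad\omega_k=1+\alpha k,\qquad\gamma=\frac{s\delta-(n+5)m}{2s(s+m)}\in(0,\tfrac14).
\]

\begin{lemma}\label{L:linear}
For $0\le t\le n+5$ and $k\ge0$,
\begin{gather*}
\norm{T^kh}_t\le C\omega_k^{-\gamma}\norm h_{t+\delta},\qquad
\norm{T^kAh}_t\le C\omega_k^{-1-\gamma}\norm h_{t+\delta},\\
\norm{T^kG_x(Q)}_t\le C\omega_k^{-3/4}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $\cH_\tau$ be the completion of $\cH$ in the norm $|A^{(1-\tau)/2}h|$. Then $\cH_0=X_0$ and $\cH_1=\cH$. Interpolation and Lemma \ref{L:rkhs} give $X_{\tau(s+m)}\subset\cH_\tau\subset X_{\tau s}$ for $0\le\tau\le1$. The spectral theorem gives $\norm{A^aT^k}\le C_a\omega_k^{-a}$ for $a\ge0$. The first two bounds follow, since $\frac{t+\delta}{s+m}-\frac ts\ge2\gamma$.

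For the third, $|\ip{G_x(Q)}h|\le C\norm h_n\le C|A^{(1-n/s)/2}h|$. So $G_x(Q)=A^{(1-n/s)/2}\tilde G$ with $|\tilde G|\le C$. This gives the decay exponent $1-\frac{t+n}{2s}$, which is at least $\frac34$ by (\ref{kappa}).
\end{proof}

For $Y\in L^2(\Omega;\R^d)$, define $\Pi Y\in L^2$ by $\int(\Pi Y)\,Dh=\int Y\cdot z_h$ for all $h\in X_0$. Elliptic regularity \cite[Chapter 2]{LM} gives
\begin{equation}\label{Pi}
\norm{\Pi Y}_{H^{t+1}}\le C\norm Y_{H^t},\qquad t\ge0.
\end{equation}
For $t=0$, this is dual to the boundedness of $D^{-1}:H^{-1}\to H^{2m-1}$. For integers $t\ge2m$, Green's formula shows that $\Pi Y$ solves a Dirichlet problem for $D^*$. The source involves at most $2m-1$ derivatives of $Y$, and the $j$th normal derivative on the boundary involves at most $j-1$. This gives (\ref{Pi}) for these $t$. The other cases follow by interpolation.

Write $D_Qh=Dh+Y_Q\cdot z_h$ and $R=R(\cdot,Q)$, and put
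\[
\cN(Q)=D^{-1}\big[R-D(Q-u_0)+\Pi(RY_Q)\big].
\]
Pairing with $h\in\cH$ shows that $\int R(x,Q)G_x(Q)\mu(dx)=A(Q-u_0+\cN(Q))$. Thus $e_k=Q_k-u_0$ satisfies
\begin{equation}\label{mild}
e_k=T^ke_0-\alpha\sum_{j<k}T^{k-1-j}A\,\cN(Q_j)+\alpha\sum_{j<k}T^{k-1-j}\xi_j,
\end{equation}
where the martingale difference $\xi_j$ is the $\mu$-average of $RG$ minus its minibatch average.

Let $[\,\cdot\,]_q$ denote the $L^q(\PP)$ norm. For $q\ge2$ and $t\le n+5$, Burkholder's inequality in Hilbert spaces and Lemma \ref{L:linear} give
\begin{equation}\label{noise}
\Big[\norm[\Big]{\alpha\sum_{j<k}T^{k-1-j}\xi_j}_t\Big]_q^2
\le C_q\,\alpha^2\sum_{j<k}\omega_{k-1-j}^{-3/2}\big[\norm{R(\cdot,Q_j)}_{L^q}\big]_q^2.
\end{equation}
The same bound holds with $\mathbf 1_{j<k_*}$ inserted on both sides, for any stopping time $k_*$. Define the shift-invariant event
\[
\mathcal C=\big\{\norm{Q_k-u}_n=O(k^{-\gamma/2})\text{ for some }u\in\cS\big\}.
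\]

\begin{lemma}\label{L:capture}
Let $u\in\cS$ with $D_u$ invertible. For every sufficiently small $\alpha$ there is $\varepsilon>0$ such that $\PP[\mathcal C]\ge\frac12$ whenever $\norm{Q_0-u}_{n+1}\le\varepsilon$.
\end{lemma}
\begin{proof}
Take $(u_0,D)=(u,D_u)$, so that $Y_Q=f_z(\cdot,z_Q)-f_z(\cdot,z_u)$. Let $e=Q-u$ with $\norm e_n\le1$. The spaces $H^n$ and $H^{n+1}$ are algebras, and $z_e\in H^{n+1}$. Taylor's formula and (\ref{Pi}) give
\[
\norm{R(\cdot,Q)}_\infty\le C\norm e_n,\qquad\norm{\cN(Q)}_{n+1}\le C\norm e_n^2.
\]
Fix $q>2/\gamma$. Let $k_*$ be the first time at which $\norm{e_k}_n>\varepsilon_0$, where $\varepsilon_0\le1$, and set $y_k=[\norm{e_k}_n\mathbf 1_{k\le k_*}]_q<\infty$. On $\{k\le k_*\}$ we may insert $\mathbf 1_{j<k_*}$ in both sums of (\ref{mild}). Hence
\[
y_k\le C\omega_k^{-\gamma}\norm{e_0}_{n+1}+C\varepsilon_0\alpha\sum_{j<k}\omega_{k-1-j}^{-1-\gamma}y_j
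+C\Big(\alpha^2\sum_{j<k}\omega_{k-1-j}^{-3/2}y_j^2\Big)^{1/2}.
\]
Splitting the sum at $j=k/2$ shows that $\alpha\sum_{j<k}\omega_{k-1-j}^{-a}\omega_j^{-a'}\le C\omega_k^{-a'}$ when $0\le a'<1<a$. So $\bar y_k=\max_{j\le k}\omega_j^\gamma y_j$ satisfies
\[
\bar y_k\le C\norm{e_0}_{n+1}+C(\varepsilon_0+\sqrt\alpha)\bar y_k.
\]
For small $\varepsilon_0$ and $\alpha$ we obtain $y_k\le C\omega_k^{-\gamma}\varepsilon$, and therefore
\[
\E\sum_{k\le k_*}\omega_k^{q\gamma/2}\norm{e_k}_n^q\le C_\alpha\varepsilon^q.
\]
It follows that $\PP[k_*<\infty]\le C_\alpha(\varepsilon/\varepsilon_0)^q\le\frac12$ for small $\varepsilon$. On $\{k_*=\infty\}$ the series converges almost surely, so $\mathcal C$ occurs.
\end{proof}

For the next lemma we need the inequality
\begin{equation}\label{trunc}
\int_{\{|v|\le M\}}|\nabla v|^2\,dx\le CM\norm v_{H^2},\qquad v\in H^2(\Omega).
\end{equation}
To prove it, multiply $\Delta v$ by $\max(-M,\min(v,M))$, integrate by parts, and bound the boundary term by the trace theorem.

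\begin{lemma}\label{L:moment}
Let $n\in\{2,3\}$. For every sufficiently small $\alpha$ and every $Q_0\in X_{n+6}$, we have $\sup_k\E\norm{Q_k}_{n+5}<\infty$.
\end{lemma}
\begin{proof}
Take $(u_0,D)=(0,\cL)$, so that $\cL\cN(Q)=f(\cdot,z_Q)-g+\Pi(Rf_z(\cdot,z_Q))$. For $t\ge1$, the space $H^{t+1}$ embeds in $L^\infty$ and acts on $H^t$ by multiplication. By (\ref{Pi}) and the Moser composition estimates \cite[Chapter 5]{RS}, there is an absolute integer $j_0\ge1$ such that
\begin{equation}\label{moser}
\norm{\cN(Q)}_{t+1}\le C(1+\norm Q_t)^{j_0},\qquad1\le t\le8.
\end{equation}
Set $p=4j_0^{14}$, $\delta=\frac1{2p}$ and $t_0=\frac32-\frac2p\ge1$. Since $n\le3$, $H^{t_0}\subset L^p$.

\smallskip
\underline{Step 1: a sublinear bound.} Let $Y$ be a component of $\nabla[f(\cdot,z_Q)]$ or of $Rf_z(\cdot,z_Q)$. It vanishes where $|z_Q|\ge M$, and
\[
|Y|\le C(1+|\nabla z_Q|),\qquad|\nabla Y|\le C(1+|\nabla z_Q|^2+|\nabla^2z_Q|).
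\]
Applying (\ref{trunc}) to the components of $z_Q$ gives
\[
\norm Y_{L^2}^2+\norm Y_{W^{1,1}}+\norm Y_{L^p}\le C(1+\norm Q_{t_0}).
\]
Extend $Y$ to $\R^n$ with comparable norms. By H\"older's inequality,
\[
\norm{Y(\cdot+h)-Y}_{L^2}\le C|h|^a\norm Y_{W^{1,1}}^a\norm Y_{L^p}^{1-a},\qquad a=\frac{p-2}{2(p-1)}>\frac12-\frac1p.
\]
Thus $\norm Y_{H^{1/2-1/p}}\le C(1+\norm Q_{t_0})$. By (\ref{Pi}),
\[
\norm{\cN(Q)}_1\le C(1+\norm Q_{t_0})^{1/2},\qquad\norm{\cN(Q)}_{t_0+2\delta}\le C(1+\norm Q_{t_0}).
\]
Interpolation gives $\norm{\cN(Q)}_{t_0+\delta}\le C(1+\norm Q_{t_0})^\tau$ for some $\tau<1$.

\smallskip
\underline{Step 2: moments.} Let $\bar y_k=\max_{j\le k}[\norm{Q_j}_{t_0}]_p$. This is finite, since $\Phi_x$ grows at most linearly on $X_{n+6}$. Step 1, (\ref{mild}), (\ref{noise}) and Lemma \ref{L:linear} yield
\[
\bar y_k\le C\norm{Q_0}_{n+6}+C(1+\bar y_k)^\tau+C\sqrt\alpha\,(1+\bar y_k).
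\]
For small $\alpha$ this implies $\sup_k\bar y_k<\infty$. By (\ref{noise}), the last sum in (\ref{mild}) is then bounded in $L^p(\PP;X_{n+5})$, uniformly in $k$.

Suppose that $\sup_k[\norm{Q_k}_t]_q<\infty$, where $1\le t\le n+\frac92$ and $j_0\le q\le p$. Then (\ref{moser}), (\ref{mild}) and Lemma \ref{L:linear} give $\sup_k[\norm{Q_k}_{t+1/2}]_{q/j_0}<\infty$. Starting from $t=1$ and $q=p$, we reach $t=n+5$ in at most $14$ steps.
\end{proof}

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:pde}--\ref{A:gen} hold. There is $\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$, $B\ge1$ and $Q_0\in X_{n+6}$, the chain (\ref{chain}) has the following properties.
\begin{enumerate}
\item[(i)] If $n\in\{2,3\}$ and $g$ is regular, then almost surely there is a solution $u$ of (\ref{PDE}) such that
\[
\norm{Q_k-u}_{C^{2m}(\bar\Omega)}=O(k^{-\gamma/2}).
\]
The solution and the implied constant are random. In particular, $J(Q_k)\to0$ almost surely.
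\item[(ii)] If $n\in\{2,3\}$ and $g$ is arbitrary, then almost surely a subsequence of $(Q_k)$ converges in $C^{2m}(\bar\Omega)$ to a solution.
\item[(iii)] If $n\ge4$ and $g$ is regular, then the convergence in (i) has positive probability. On the complementary event, $\norm{Q_k}_{n+5}\to\infty$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Regard (\ref{chain}) as a Markov chain on $X_{n+4}$, and let $\mathcal V$ be an open neighborhood of $\cS$ in that space. From any state, Theorem \ref{T:control} provides finitely many minibatches, each made of one repeated point, which lead into $\mathcal V$. The update is jointly continuous in the state and the sample points. So all nearby states reach $\mathcal V$ under all nearby minibatches. Since $\mu$ has full support, for every compact $\mathcal K\subset X_{n+4}$,
\begin{equation}\label{hit}
\inf_{Q\in\mathcal K}\PP_Q[Q_k\in\mathcal V\text{ for some }k]>0.
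\end{equation}
Closed balls of $X_{n+5}$ are compact in $X_{n+4}$. Let $\mathcal B$ be the event that $\liminf_k\norm{Q_k}_{n+5}<\infty$. For $n\le3$, Lemma \ref{L:moment} and Fatou's lemma give $\PP[\mathcal B]=1$.

Suppose that $g$ is regular, and set $h(Q)=\PP_Q[\mathcal C]$. Since $\cS$ is finite, Lemma \ref{L:capture} provides $\mathcal V$ on which $h\ge\frac12$. By (\ref{hit}) and the strong Markov property, $h$ has a positive lower bound on each compact set. Hence $\limsup_kh(Q_k)>0$ on $\mathcal B$. By L\'evy's zero--one law, $h(Q_k)\to\mathbf 1_{\mathcal C}$ almost surely. So $\mathcal C$ occurs almost surely on $\mathcal B$. Since $X_n\subset C^{2m}(\bar\Omega)$, this proves (i) and (iii).

For (ii), apply L\'evy's law to the event that $Q_k\in\mathcal V$ for some $k\ge j$. By (\ref{hit}), this event occurs almost surely on $\mathcal B$, for every $j$. Now let $\mathcal V$ shrink to the compact set $\cS$.
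\end{proof}

\section{Convergence of the Neural Network to the Limit Dynamics as $N\to\infty$}\label{S:width}

Write $Q_k^N=Q^N(\cdot;\theta_k)$. Let $Q_k$ solve (\ref{chain}) with $Q_0=0$ and the same sample points, which are independent of the initial parameters. The argument is the usual one for the tangent kernel regime. In discrete time no clipping is needed.

\begin{theorem}\label{T:width}
For each $k$, $\norm{Q_k^N-Q_k}_n\to0$ in probability as $N\to\infty$. Consequently, under the hypotheses of Theorem \ref{T:main}(i), for every $\varepsilon>0$,
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\PP\Big[\min_{u\in\cS}\norm{Q_k^N-u}_{C^{2m}(\bar\Omega)}>\varepsilon\Big]=0.
\]
\end{theorem}
\begin{proof}
Independence and $\E c^i=0$ give $\E\norm{Q_0^N}_n^2=O(N^{1-2\beta})$. Let $\varepsilon_N$ denote any quantity of the form $N^{\beta-1}(\log N)^C$. With probability tending to one, $\max_i|\theta_0^i|\le\log N$. We prove the convergence by induction on $k$, together with the bound $\max_i|\theta_k^i-\theta_0^i|\le\varepsilon_N$ with probability tending to one.

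The update (\ref{SGD}) reads
\[
\theta_{k+1}^i-\theta_k^i=-\frac{\alpha N^{\beta-1}}B\sum_{j=1}^BR(x_{k,j},Q_k^N)\,D_{Q_k^N}\psi_{\theta_k^i}(x_{k,j}).
\]
The derivatives of $\psi$ that occur here and below grow polynomially in $\theta$. So the bound on the parameters propagates. Taylor's formula gives, in $X_n$,
\[
Q_{k+1}^N=Q_k^N-\frac\alpha B\sum_{j=1}^BR(x_{k,j},Q_k^N)\,\frac1N\sum_{i=1}^N\psi_{\theta_0^i}\cdot D_{Q_k^N}\psi_{\theta_0^i}(x_{k,j})+O(\varepsilon_N).
\]
By the law of large numbers in $X_n$, $\frac1N\sum_i\psi_{\theta_0^i}\cdot\partial^{\bi}\psi_{\theta_0^i}(x)$ converges to $\partial_x^{\bi}K(\cdot,x)$, which represents $h\mapsto\partial^{\bi}h(x)$. By the induction hypothesis, the inner average therefore converges to $G_{x_{k,j}}(Q_k)$. This completes the induction. The last assertion follows from Theorem \ref{T:main}(i).
\end{proof}

\section{Comparison with Gradient Descent and Applications}\label{S:ex}

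We first show that Theorem \ref{T:main} depends on the sampling noise. Let $n\in\{2,3\}$, $m=1$ and $\cL=-\Delta$, with first Dirichlet eigenvalue $\lambda_1$ and eigenfunction $h_1>0$. Consider
\begin{equation}\label{cubic}
-\Delta u+\chi(u,\nabla u)(u^3-u^2-\lambda_1u)=g,
\end{equation}
where $\chi$ is a smooth cutoff equal to one near the origin.

\begin{proposition}\label{P:trap}
There are $c>0$ and a neighborhood of $0$ in $X_0$ such that the following holds for all $g$ sufficiently close to $h_1$ in $L^2$. On every continuous curve in $X_0$ which starts in that neighborhood and along which $J$ is nonincreasing, $J\ge c$.
\end{proposition}
\begin{proof}
Let $g=h_1$. We have $X_0\subset L^\infty\cap W^{1,6}$. For small $Q$, the set on which $\chi\ne1$ therefore has measure $O(\norm Q_0^6)$. Hence, in $L^2$,
\[
R(\cdot,Q)=(-\Delta-\lambda_1)Q-Q^2-h_1+O(\norm Q_0^3).
\]
Since $h_1$ is orthogonal to the range of $-\Delta-\lambda_1$,
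\[
J(Q)-J(0)=\frac12\int_\Omega(\Delta Q+\lambda_1Q)^2d\mu+\int_\Omega h_1Q^2d\mu+O(\norm Q_0^3).
\]
The first term controls the component of $Q$ orthogonal to $h_1$, and the second is positive at $Q=h_1$. So the quadratic form is coercive on $X_0$. For small $r$, the infimum of $J$ on $\{\norm Q_0=r\}$ exceeds $J(0)$, and $J\ge J(0)>0$ on the enclosed ball. This gap and a positive lower bound persist for $g$ near $h_1$. A nonincreasing curve which starts close enough to $0$ cannot leave the ball.
\end{proof}

Since $Q_0^N\to0$, the proposition applies to the clipped gradient flow of \cite{SSC} with probability tending to one as $N\to\infty$, and to its infinite-width limit. For every regular $g$ in the same neighborhood, Theorem \ref{T:main} says that the limit DGM dynamics converge almost surely to a solution of (\ref{cubic}).

Finally, consider two equations with unbounded nonlinearities:
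\begin{align}
-\Delta u+\lambda(u^3-u)&=g,&&u\in H_0^1,\quad n\in\{2,3\},\label{AC}\\
\nu\Delta^2u-\operatorname{div}(\Delta u\,\nabla^\perp u)&=g,&&u\in H_0^2,\quad n=2.\label{NS}
\end{align}
The first is the Allen--Cahn equation. On a simply connected domain, the second is the stationary Navier--Stokes system for the velocity $\nabla^\perp u$, with viscosity $\nu$ and no-slip boundary conditions.

\begin{corollary}\label{C:NS}
For all $\lambda,\nu>0$ and smooth $g$, the nonlinearities in (\ref{AC}) and (\ref{NS}) admit cutoffs which satisfy Assumption \ref{A:pde} and change neither the solutions nor their linearizations. Hence, under Assumptions \ref{A:nn} and \ref{A:gen}, for regular $g$ and small $\alpha$, the limit DGM dynamics for the cut-off residual converge almost surely to a solution of the original equation.
\end{corollary}
\begin{proof}
All cutoffs take values in $[0,1]$. It suffices to bound the solutions independently of the cutoff level, including the case with no cutoff.

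For (\ref{AC}), multiply $u^3-u$ by $\chi(z_u/M)$. The maximum principle on $\{\pm u>1\}$ gives $|u|\le1+(-\Delta)^{-1}|g|$. Elliptic estimates then bound $u$ in $C^1$, independently of $M$.

For (\ref{NS}), first multiply the flux $\Delta u\,\nabla^\perp u$ by a cutoff at level $M_1$ in $(u,\nabla u,\nabla^2u)$. The flux remains orthogonal to $\nabla u$, so testing with $u$ bounds $\norm u_{H^2}$. The flux is then bounded in $L^{3/2}$, which bounds $u$ in $W^{3,3/2}$. This bounds the flux in $L^6$, and hence $u$ in $W^{3,6}\subset C^2$. None of these bounds depends on $M_1$, so we fix $M_1$ large enough that this cutoff is inactive.

Now multiply the resulting nonlinearity by $\chi(z_u/M)$. The product is at most $C(1+|\nabla^3u|)$ in absolute value, and it vanishes unless $|\nabla^2u|\le CM_1$. Applying (\ref{trunc}) to the components of $\nabla^2u$ gives
\[
\norm u_{H^4}^2\le C(1+\norm u_{H^4}).
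\]
So $u$ is bounded in $H^4$, and then in $W^{4,4}\subset C^3$, independently of $M$. For large $M$ the second cutoff is also inactive.
\end{proof}

\end{document}
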